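\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ltwo}{\mathbb{L}_{2}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hh}{\hat{h}_{n}}
\newcommand{\fh}{\hat{f}_{J}}

\begin{document}

\begin{frontmatter}

\title{A Short Risk Analysis of the Empirical Wavelet Estimator for Additive Regression Models.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An additive regression function can be estimated from a random design by weighting empirical wavelet coefficients with the reciprocal of a kernel estimate of the design density. The main theorem of Schnaidt Grez and Vidakovic (2018) bounds the $\Ltwo$ risk of this estimator by a multiple of $n^{-a(N+1)/(N+3)}$, where $n^{-a}$ is the mean-square rate of the density estimate and $N+1$ is the smoothness of the components.

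\medskip

In this paper we give a short proof that never examines an individual empirical coefficient. The estimator is a weighted average of projection kernels, and one convexity inequality replaces the estimated weights by the true ones. With the same bandwidth and resolution level, and without splitting the sample, this gives the faster rate $n^{-a(N+2)/(N+3)}$. A separate leave-one-out argument gives the exact order of the variance.

\medskip

Finally, we show by examples that the printed statement needs several conventions which its original proof uses tacitly, and we correct its variance exponent. The theorem is proved with those conventions made explicit.
\end{abstract}

\begin{keyword}
Wavelets \sep additive regression \sep random design \sep inverse density weighting
\end{keyword}

\end{frontmatter}

\section{Introduction}

An additive model describes the mean of a response by $f(\bx)=\beta_{0}+\sum_{l=1}^{p}f_{l}(x_{l})$. When the predictors are drawn from a density $h$, the wavelet coefficients of the components $f_{l}$ are expectations with $h$ in the denominator. Schnaidt Grez and Vidakovic (2018) \cite{SV} replace these expectations by sample means, and $h$ by a kernel estimate $\hh$ computed from the same sample. Their main result, Proposition 7, concerns the resulting estimator $\fh$ at resolution level $J$. For $h$ of H\"older smoothness $\beta$ and components with $N+1$ derivatives, it states that
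\begin{equation}\label{eq:source}
\sup_{f}\,\E\|\fh-f\|_{2}^{2}\leq Cn^{-a\frac{N+1}{N+3}}
\qquad\text{when}\quad 2^{J}\asymp n^{\frac{a}{N+3}},\qquad a:=\frac{2\beta}{2\beta+p}\,.
\end{equation}
It also records rates for the bias and the variance. The proof expands both quantities into sums over pairs of coordinates and pairs of translations, and treats the resulting cases one at a time.

\medskip

In this paper we work with $\fh$ as a single element of $\Ltwo$. It is an average of $n$ functions, each of squared norm $\mathcal{O}(2^{J})$, multiplied by the responses and by estimated weights. Each weight has mean-square error $\mathcal{O}(n^{-a})$. By convexity, switching to the true weights costs $\mathcal{O}(2^{J}n^{-a})$, however the weights depend on one another. What remains is a mean of independent terms, centered at the projection of $f$. This already improves on (\ref{eq:source}). No result of \cite{SV} is used. We quote only the basis property of periodic wavelets, Bernstein's inequality and, for the variance statement alone, the Efron--Stein inequality.

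\medskip

The statement in \cite{SV} cannot be taken word for word. Its kernel conditions contradict each other, and when they are given their usual meaning, (\ref{eq:source}) fails unless the function class is bounded and the boundary of the cube is accounted for. Section \ref{sec:problem} lists the differences between our formulation and the printed one, and Section \ref{sec:examples} gives the examples that call for them.

\medskip

We know of no other proof of (\ref{eq:source}). The tools used here are standard, and the closest earlier work is the following:

\begin{enumerate}[(i)]
\item \textbf{Series estimators with a known design density.} Chesneau et al.\ (2015) \cite{CFM} combine wavelets with the marginal integration of Linton and Nielsen (1995) \cite{LN}, dividing each response by the true density. The estimator with which we compare $\fh$ is a linear one of this type, and its analysis is classical.

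\item \textbf{Estimated design densities.} Dividing by a density estimate kept away from zero, and comparing with the estimator that knows the density, is a familiar device in series estimation; see Efromovich (1999) \cite{Efr} and, for wavelets, Pensky and Vidakovic (2001) \cite{PV}. Delyon and Portier (2016) \cite{DP} obtain much finer expansions, in probability, for one average weighted in this way. They also point out the bias caused by the boundary of the support.

\item \textbf{Variance of plug-in averages.} Moon et al.\ (2018) \cite{Moon} use the Efron--Stein inequality for averages of a Lipschitz function of kernel estimates evaluated at the sample points. Our variance bound applies that idea to an average with values in $\Ltwo$.

\item \textbf{Other estimators of additive models.} Univariate rates go back to Stone (1985) \cite{Stone}, and were obtained by wavelet thresholding in Zhang and Wong (2003) \cite{ZW}. Recently, Ferrere et al.\ (2026) \cite{FGL} studied least squares with estimated marginal densities and a split sample. These results concern different estimators and do not bound the risk of $\fh$.
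\end{enumerate}

\subsection{Background on Periodic Wavelets}\label{sec:wavelets}

Fix an integer $N\geq1$ and put $s=N+1$. Let $\phi$, with $\int\phi=1$, be the real scaling function of an orthonormal multiresolution analysis, and let $\psi$ be the associated wavelet. As in \cite[Appendix H]{SV}, we assume:

\begin{enumerate}
\item[(\textbf{W})] $|\phi(u)|\leq\Phi(|u|)$ for a bounded non-increasing $\Phi$ with $\int_{0}^{\infty}u^{s}\Phi(u)\,du<\infty$, and $\int u^{r}\psi(u)\,du=0$ for $r=0,\dots,N$.
\end{enumerate}

For $0\leq k<2^{j}$ let $\phi^{per}_{jk}(t)=2^{j/2}\sum_{m\in\Z}\phi(2^{j}(t+m)-k)$, and define $\psi^{per}_{jk}$ likewise. For every $J\geq0$, the functions $\phi^{per}_{Jk}$ and $\psi^{per}_{jk}$, $j\geq J$, form an orthonormal basis of $\Ltwo([0,1])$, and $\sum_{k}\phi^{per}_{Jk}=2^{J/2}$ \cite[Section 9.3]{Dau}. Such identities hold almost everywhere, which is enough for a design with a density. Since $\sum_{m}|\phi(\cdot-m)|$ is bounded under (\textbf{W}),
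\begin{equation}\label{eq:diag}
\sum_{k}\phi^{per}_{Jk}(t)^{2}\leq\Big(\sum_{k}|\phi^{per}_{Jk}(t)|\Big)^{2}\leq C2^{J}\,.
\end{equation}
Let $V_{J}$ be the span of the $\phi^{per}_{Jk}$ and $P_{J}$ the orthogonal projection onto it. If $1\leq q\leq s$ is an integer and $g\in W_{2}^{q}([0,1])$ satisfies $g^{(r)}(0)=g^{(r)}(1)$ for $0\leq r<q$, then
\begin{equation}\label{eq:approx}
\|g-P_{J}g\|_{2}\leq C2^{-Jq}\|g^{(q)}\|_{2}\,.
\end{equation}
This inequality is classical. For completeness, it is proved in \ref{app:approx}.

\section{Wavelet Estimation of the Additive Model}

Let $Q=[0,1]^{p}$. We observe independent, identically distributed pairs $(\bX_{i},Y_{i})$ with
\[
Y_{i}=f(\bX_{i})+\sigma\epsilon_{i},\qquad f(\bx)=\beta_{0}+\sum_{l=1}^{p}f_{l}(x_{l}),\qquad i=1,\dots,n\,.
\]
Here $\bX_{i}$ has an unknown density $h$ on $Q$, $0<\sigma<\infty$, and $\epsilon_{i}$ is independent of $\bX_{i}$, with mean $0$ and variance $1$. All $\Ltwo$ norms refer to Lebesgue measure.

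\subsection{Problem statement and projection form of the Estimator}\label{sec:problem}

The assumptions on the model are:

\begin{enumerate}
\item[(\textbf{A1})] $0<\epsilon_{h}\leq h\leq M$ on $Q$.
\item[(\textbf{A2})] For some $\beta>0$, the partial derivatives of $h$ up to order $\lfloor\beta\rfloor$ are bounded by $L$, and those of order $\lfloor\beta\rfloor$ satisfy a H\"older condition with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$.
\item[(\textbf{A3})] $f$ belongs to the class $\mathcal{F}_{R}$ defined by $|\beta_{0}|\leq R$ and, for each $l$, $\int_{0}^{1}f_{l}=0$, $\|f_{l}\|_{W_{2}^{s}}\leq R$, and $f_{l}^{(r)}(0)=f_{l}^{(r)}(1)$ for $0\leq r<s$.
\end{enumerate}

The density estimator, with the bandwidth chosen in \cite{SV}, is
\[
\hh(\bx)=\frac{1}{n}\sum_{j=1}^{n}K_{\delta}(\bx,\bX_{j}),\qquad
K_{\delta}(\bx,\by)=\delta^{-p}K_{\bx}\Big(\frac{\bx-\by}{\delta}\Big),\qquad
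\delta\asymp n^{-\frac{1}{2\beta+p}}\,,
\]
so that $\delta^{2\beta}\asymp(n\delta^{p})^{-1}\asymp n^{-a}$. The kernel $K_{\bx}$ may be one fixed function $K$, or may vary measurably with $\bx$ and $\delta$. We assume:

\begin{enumerate}
\item[(\textbf{K1})] $|K_{\bx}|\leq\bar{K}$ for a fixed bounded $\bar{K}$ with $\int(1+|\bv|^{\beta})\bar{K}(\bv)\,d\bv<\infty$. Also $\int K_{\bx}=1$, and $\int\bv^{\alpha}K_{\bx}(\bv)\,d\bv=0$ for all multi-indices with $1\leq|\alpha|<\beta$.
\item[(\textbf{K2})] The boundary is treated in either of two ways:
\begin{enumerate}[(a)]
\item $K_{\bx}(\bv)=0$ whenever $\bx-\delta\bv\notin Q$; or
\item the periodic extension of $h$ satisfies (\textbf{A2}), and $\bx-\by$ is reduced modulo $1$ to $[-\frac12,\frac12)^{p}$.
\end{enumerate}
\end{enumerate}

With the weights $W_{i}=1/\max\{\hh(\bX_{i}),1/n\}$, the estimator is
\[
\fh(\bx)=\hat{\beta}_{0}+\sum_{l=1}^{p}\sum_{k=0}^{2^{J}-1}\hat{c}^{(l)}_{Jk}\,\phi^{per}_{Jk}(x_{l})\,,
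\]
where
\[
\hat{\beta}_{0}=\frac{1}{n}\sum_{i=1}^{n}Y_{i}W_{i},\qquad
\hat{c}^{(l)}_{Jk}=\frac{1}{n}\sum_{i=1}^{n}Y_{i}W_{i}\big(\phi^{per}_{Jk}(X_{il})-2^{-J/2}\big)\,.
\]

Throughout, $C$, $c$ and $n_{0}$ are positive constants, which may change from line to line. They depend only on $p$, $\sigma$, the wavelet, $\bar{K}$, and the constants in the assumptions and in the relations $\asymp$. In particular they do not depend on $n$, $J$, $\bx$ or $f\in\mathcal{F}_{R}$. Since $|f_{l}|\leq\|f_{l}'\|_{2}\leq R$, the assumptions give at once
\begin{gather}
\E[Y_{i}^{2}\mid\bX_{1},\dots,\bX_{n}]\leq C\,,\label{eq:Y}\\
|K_{\delta}|\leq C\delta^{-p},\qquad
\int_{Q}\big(|K_{\delta}(\bx,\by)|+|K_{\delta}(\by,\bx)|\big)h(\by)\,d\by\leq C\,.\label{eq:K}
\end{gather}

\subsubsection*{Remarks}

\begin{enumerate}[(i)]
\item Appendix C of \cite{SV} asks for both $K>0$ and $\int K(\bv)\|\bv\|_{1}d\bv=0$, which is impossible. Condition (\textbf{K1}) contains the usual vanishing moments, which are the ones needed by the Taylor expansion carried out there.

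\item Three conventions are explicit here and tacit in \cite{SV}. The first is (\textbf{K2}): Appendix C there expands $h$ as if $Q$ had no boundary. The second is the periodicity in (\textbf{A3}): Appendix H applies an approximation theorem for the real line to periodic wavelets. The third is the radius $R$: the constants in \cite{SV} depend on the size of $f$.

\item Section 2.2.1 of \cite{SV} treats $\hh$ as bounded below by $\epsilon_{h}$. We do not assume this, and use the floor $1/n$ so that the weights are defined for kernels that change sign. For a non-negative kernel with $K(0)\geq\delta^{p}$ the floor changes nothing, since the term $j=i$ alone gives $\hh(\bX_{i})\geq1/n$.

\item Option (a) of (\textbf{K2}) puts no further condition on $h$, and the usual one-sided kernels satisfy it for every $\beta$ once $\delta\leq\frac12$. Take a polynomial $\kappa$ on $[0,1]$, extended by zero, with integral $1$ and vanishing moments of orders $1\leq r<\beta$. Then set $K_{\bx}(\bv)=\prod_{l}\kappa(\pm v_{l})$, with the plus sign exactly when $x_{l}\geq\frac12$.
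\end{enumerate}

\subsubsection{The estimator as an average of projection kernels}

Let $S_{J}\subset\Ltwo(Q)$ be the space of sums $\sum_{l}g_{l}(x_{l})$ with $g_{l}\in V_{J}$. It is the orthogonal sum of the constants and of the $p$ spaces $\{g(x_{l}):g\in V_{J},\ \int g=0\}$. The orthogonal projection onto $S_{J}$ is therefore $\Pi g=\int_{Q}g(\bu)\,\Pi_{\bu}\,d\bu$, where
\[
\Pi_{\bu}(\bx)=1+\sum_{l=1}^{p}\Big(\sum_{k}\phi^{per}_{Jk}(u_{l})\phi^{per}_{Jk}(x_{l})-1\Big)\,.
\]
As for any projection kernel, $\|\Pi_{\bu}\|_{2}^{2}=\Pi_{\bu}(\bu)$. Also $f-\Pi f=\sum_{l}(f_{l}-P_{J}f_{l})(x_{l})$. Hence (\ref{eq:diag}) and (\ref{eq:approx}) give
\begin{equation}\label{eq:Pi}
\|\Pi_{\bu}\|_{2}^{2}\leq C2^{J},\qquad\|f-\Pi f\|_{2}^{2}\leq C2^{-2Js}\,.
\end{equation}
For a vector of weights $A=(A_{1},\dots,A_{n})$, define
\[
T(A)=\frac{1}{n}\sum_{i=1}^{n}Y_{i}A_{i}\,\Pi_{\bX_{i}}\,.
\]
Because $2^{-J/2}\sum_{k}\phi^{per}_{Jk}=1$, the definition of the estimator reads $\fh=T(W)$. If the $A_{i}$ are any functions of $\bX_{1},\dots,\bX_{n}$, then convexity of $\|\cdot\|_{2}^{2}$, (\ref{eq:Y}) and (\ref{eq:Pi}) yield
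\begin{equation}\label{eq:key}
\E\|T(A)\|_{2}^{2}\leq\frac{1}{n}\sum_{i=1}^{n}\E\big[Y_{i}^{2}A_{i}^{2}\,\|\Pi_{\bX_{i}}\|_{2}^{2}\big]\leq C2^{J}\max_{i}\E A_{i}^{2}\,.
\end{equation}

\subsection{Asymptotic Properties of the Weights}

Inequality (\ref{eq:key}) reduces the effect of estimating $h$ to the error of a single weight. Write $\Prob_{\bx}$ and $\E_{\bx}$ for probability and expectation given $\bX_{1}=\bx$, and put $\eta=\epsilon_{h}/2$.

\subsubsection*{Proposition 1}

Assume (\textbf{A1}), (\textbf{A2}), (\textbf{K1}) and (\textbf{K2}). For $n\geq n_{0}$ and $\bx\in Q$,
\[
\Prob_{\bx}\big(\hh(\bX_{1})<\eta\big)\leq e^{-cn^{a}},\qquad
\E_{\bx}\Big(W_{1}-\frac{1}{h(\bx)}\Big)^{2}\leq Cn^{-a}\,.
\]
The proof is given in \ref{app:weights}.

\subsection{$\Ltwo$ Risk of the Estimator $\fh$}

In this section (\textbf{W}), (\textbf{A1})--(\textbf{A3}), (\textbf{K1}) and (\textbf{K2}) are in force, and $n\geq n_{0}$. For a random function $Z$, we write $\V(Z)=\E\|Z-\E Z\|_{2}^{2}$.

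\subsubsection*{Proposition 2}

For every $J\geq0$,
\[
\E\|\fh-f\|_{2}^{2}\leq C\big(2^{J}n^{-a}+2^{-2J(N+1)}\big)\,.
\]
The proof is given in \ref{app:risk}.

\subsubsection*{Proposition 3}

For every $J\geq0$,
\[
c\,2^{J}n^{-1}\leq\V(\fh)\leq C\,2^{J}n^{-1}\,.
\]
The proof is given in \ref{app:variance}.

\subsubsection*{Proposition 4 (main result)}

Let $a=2\beta/(2\beta+p)$ and $2^{J}\asymp n^{a/(N+3)}$. Then
\begin{equation}\label{eq:main}
\sup_{f\in\mathcal{F}_{R}}\E\|\fh-f\|_{2}^{2}\leq Cn^{-a\frac{N+2}{N+3}}\leq Cn^{-\left(\frac{2\beta}{2\beta+p}\right)\left(\frac{N+1}{N+3}\right)}\,.
\end{equation}
The squared bias $\|\E\fh-f\|_{2}^{2}$ obeys the same bounds, and
\begin{equation}\label{eq:mainvar}
\V(\fh)\asymp n^{-a\frac{N+2}{N+3}}\,n^{-\frac{p}{2\beta+p}}\,.
\end{equation}
The proof is given in \ref{app:main}.

\subsubsection*{Remarks and comments}

\begin{enumerate}[(i)]
\item The risk and bias bounds do not use Proposition 3. Since $W_{i}\leq n$, the finitely many $n<n_{0}$ affect only the constant in (\ref{eq:main}).

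\item Propositions 2 and 3 contain the bias and variance bounds of \cite[Propositions 6 and 5]{SV}, respectively. The variance argument in \cite[Appendix G]{SV} takes the $n$ summands to be independent, although all of them involve $\hh$. The proof of Proposition 3 accounts for this dependence.

\item The variance rate printed in \cite[Proposition 7]{SV} is (\ref{eq:mainvar}) without the factor $a$ in the first exponent. Since $a<1$ and (\ref{eq:mainvar}) is two-sided, the printed rate is false. The rate (\ref{eq:mainvar}) is the one obtained by inserting the chosen $J$ into \cite[Proposition 5]{SV}.

\item Less periodicity is enough for (\ref{eq:source}). Using (\ref{eq:approx}) with $q=\lceil(N+1)/2\rceil$ replaces the last term of Proposition 2 by $2^{-2Jq}\leq2^{-J(N+1)}$, which is the order claimed in (\ref{eq:source}). For $N=1$, only $f_{l}(0)=f_{l}(1)$ is then required.

\item The projection form also gives a sharper bias bound. Conditioning on $\bX_{1}$ shows that $\E\fh=\Pi(\rho f)$, where $\rho(\bx)=h(\bx)\E_{\bx}W_{1}$. Proposition 1 gives $|\rho-1|\leq Cn^{-a/2}$, and $\Pi$ is a contraction, so $\|\E\fh-\Pi f\|_{2}^{2}\leq Cn^{-a}$. Together with (\ref{eq:Pi}) and Proposition 3,
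\[
\E\|\fh-f\|_{2}^{2}\leq C\big(n^{-a}+2^{J}n^{-1}+2^{-2Js}\big)\,.
\]
If $\beta\geq ps$, the choice $2^{J}\asymp n^{1/(2s+1)}$ thus attains the univariate rate $n^{-2s/(2s+1)}$.
\end{enumerate}

\subsection{Illustrations and considerations on the assumptions}\label{sec:examples}

None of the conventions of Section \ref{sec:problem} can simply be omitted. In the following examples $p=1$, $h\equiv1$, $\beta=2$ and $\delta=n^{-1/5}$.

\begin{enumerate}[(i)]
\item \textbf{Boundary of the design.} Take $f\equiv1$ and the Gaussian kernel $K$, with no boundary treatment. The floor is inactive for large $n$, and
\[
\E\hh(X_{1})\leq\frac{K(0)}{n\delta}+\int K(v)(1-\delta|v|)_{+}\,dv\leq1-c\delta\,.
\]
Jensen's inequality gives $\E\hat{\beta}_{0}=\E[1/\hh(X_{1})]\geq1+c\delta$. Since $\int\fh=\hat{\beta}_{0}$, the risk is at least $c^{2}n^{-2/5}$ for every $J$. This contradicts (\ref{eq:source}) for all $N\geq2$, where its right side is $\mathcal{O}(n^{-12/25})$.

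\item \textbf{Periodicity of the components.} Take $f(x)=x-\frac12$ and a Daubechies wavelet satisfying (\textbf{W}). Near $0$, the periodic extension of $f$ is an affine function minus $\mathbf{1}_{\{x\geq0\}}$. For a fixed $k\in\Z$, read modulo $2^{J}$, and large $J$, it follows that
\[
\langle f,\psi^{per}_{Jk}\rangle=-2^{-J/2}\int_{-k}^{\infty}\psi(u)\,du\,.
\]
This integral is non-zero for some $k$. Otherwise $\mathbf{1}_{[0,1]}$ would be orthogonal on $\R$ to all wavelets of levels $j\geq0$. It would then be a locally finite combination of translates of the continuous function $\phi$, which is impossible. As $\fh\in V_{J}$, we obtain $\|\fh-f\|_{2}^{2}\geq c2^{-J}$, whereas the right side of (\ref{eq:source}) has order $2^{-J(N+1)}$.

\item \textbf{Radius of the class.} The risk is at least $\|f-\Pi f\|_{2}^{2}$, which is unbounded over the multiples of any smooth periodic $f\notin S_{J}$.

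\item \textbf{Vanishing denominators.} Let $K(v)=1$ for $|v|\leq1$, $K(v)=-1$ for $1<|v|\leq\frac32$, and $K(v)=0$ otherwise. This kernel satisfies (\textbf{K1}). For large $n$, with positive probability the window around $X_{1}$ contains exactly one other observation, located where $K=-1$. Then $\hh(X_{1})=0$, and without a floor the estimator is undefined.
\end{enumerate}

\subsection{Conclusions and Discussion}

The convergence rate of the empirical wavelet estimator follows from three facts: the projection kernel has squared norm $\mathcal{O}(2^{J})$, one estimated weight has mean-square error $\mathcal{O}(n^{-a})$, and $\Pi f$ approximates $f$. No covariance between coefficients has to be computed. The resulting rate is faster than the one stated in \cite{SV}, under the same tuning.

\medskip

We do not claim that the term $n^{-a}$ is the smallest possible price for estimating the design density. The expansions in \cite{DP} suggest that a smaller bandwidth would reduce it, at the cost of a longer argument.

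\appendix

\section{Proof of the approximation inequality (\ref{eq:approx}).}\label{app:approx}

We separate low and high frequencies, as is customary for shift-invariant spaces \cite{BDR}. Let $\hat{\psi}(\xi)=\int\psi(u)e^{2\pi i\xi u}du$. The vanishing moments and $\int|u|^{s}|\psi(u)|\,du<\infty$ (see the remark below) give $|\hat{\psi}(\xi)|\leq C|\xi|^{s}\leq C|\xi|^{q}$ for $|\xi|\leq1$.

Write $g=\sum_{m}\gamma_{m}e_{m}$ with $e_{m}(t)=e^{2\pi imt}$. By periodicity, $G:=\sum_{m}m^{2q}|\gamma_{m}|^{2}\leq\|g^{(q)}\|_{2}^{2}$. Let $g_{0}$ be the part of the series with $|m|<2^{J-1}$, so that $\|g-g_{0}\|_{2}^{2}\leq C2^{-2Jq}G$. For $j\geq J$, the frequencies in $g_{0}$ are distinct modulo $2^{j}$, and
\[
\langle e_{m},\psi^{per}_{jk}\rangle=2^{-j/2}e^{2\pi imk/2^{j}}\hat{\psi}(m/2^{j})\,.
\]
The discrete Parseval identity therefore gives
\[
\|g_{0}-P_{J}g_{0}\|_{2}^{2}=\sum_{j\geq J}\sum_{k}|\langle g_{0},\psi^{per}_{jk}\rangle|^{2}
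=\sum_{j\geq J}\sum_{|m|<2^{J-1}}|\gamma_{m}|^{2}|\hat{\psi}(m/2^{j})|^{2}\leq C2^{-2Jq}G\,.
\]
Since $\|g-P_{J}g\|_{2}\leq\|g-g_{0}\|_{2}+\|g_{0}-P_{J}g_{0}\|_{2}$, the inequality follows. \qed

\subsection*{Remark}

The decay of $\psi$ needed here, and for the basis property in Section \ref{sec:wavelets}, is obvious for compactly supported wavelets. In general, put $\omega(u)=(1+|u|)^{s}$ and recall that $\psi(u)=\sum_{k}(-1)^{k}d_{1-k}\phi(2u-k)$, with $d_{k}=2\int\phi(u)\phi(2u-k)\,du$. By (\textbf{W}), $\sum_{k}|\omega\phi|(\cdot-k)$ is bounded, so $\omega\phi$ is bounded and integrable. The inequality $\omega(k)\leq\omega(2u)\omega(2u-k)$ then gives $\sum_{k}\omega(k)|d_{k}|<\infty$. Finally, $\omega(u)\leq\omega(k)\omega(2u-k)$ shows that $\omega\psi$ is bounded and integrable.

\section{Proof of Proposition 1.}\label{app:weights}

Let $m(\bx)=\int_{Q}K_{\delta}(\bx,\by)h(\by)\,d\by$. Under (\textbf{K2})(a), $m(\bx)=\int K_{\bx}(\bv)h(\bx-\delta\bv)\,d\bv$. Under (\textbf{K2})(b), the same holds for the periodic extension of $h$, up to an error of at most $M\int_{|\bv|\geq1/(2\delta)}\bar{K}\leq C\delta^{\beta}$. By (\textbf{A2}), $h(\bx-\delta\bv)$ is within $C\delta^{\beta}|\bv|^{\beta}$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $\bx$. By (\textbf{K1}), this polynomial integrates against $K_{\bx}$ to $h(\bx)$. Thus $|m(\bx)-h(\bx)|\leq C\delta^{\beta}$.

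\medskip

Given $\bX_{1}=\bx$, we have $\hh(\bX_{1})-h(\bx)=b+S$, where
\[
b=m(\bx)-h(\bx)+\frac{K_{\delta}(\bx,\bx)-m(\bx)}{n},\qquad
S=\sum_{j=2}^{n}\frac{K_{\delta}(\bx,\bX_{j})-m(\bx)}{n}\,.
\]
By (\ref{eq:K}), $|b|\leq Cn^{-a/2}$, the terms of $S$ are bounded by $Cn^{-a}$, and $\E_{\bx}S^{2}\leq Cn^{-a}$.

Bernstein's inequality \cite[Sections 2.7--2.8]{BLM} states that a sum of independent centered variables, each bounded in absolute value by $B$ and with total variance at most $v$, falls below $-t$ with probability at most $\exp\{-t^{2}/(2v+2Bt/3)\}$. Choose $n_{0}$ so that $|b|\leq\eta/2$ and $1/n\leq\eta$. Since $h\geq2\eta$,
\[
\Prob_{\bx}\big(\hh(\bX_{1})<\eta\big)\leq\Prob_{\bx}(S<-\eta/2)\leq e^{-cn^{a}}\,.
\]
If $\hh(\bX_{1})\geq\eta$, then $|W_{1}-1/h(\bx)|\leq\eta^{-2}|b+S|$. In every case, both $W_{1}$ and $1/h(\bx)$ lie in $(0,n]$. Therefore
\[
\E_{\bx}\Big(W_{1}-\frac{1}{h(\bx)}\Big)^{2}\leq\eta^{-4}\big(b^{2}+\E_{\bx}S^{2}\big)+n^{2}e^{-cn^{a}}\leq Cn^{-a}\,,
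\]
as claimed. \qed

\section{Proof of Proposition 2.}\label{app:risk}

Let $U_{i}=1/h(\bX_{i})$ be the true weights. Then
\[
\fh-f=T(W-U)+\big(T(U)-\Pi f\big)+\big(\Pi f-f\big)\,.
\]
By (\ref{eq:key}) and Proposition 1, $\E\|T(W-U)\|_{2}^{2}\leq C2^{J}n^{-a}$. Next, $T(U)$ is the mean of $n$ independent copies of $Y_{1}U_{1}\Pi_{\bX_{1}}$, whose expectation is $\int_{Q}f(\bu)\Pi_{\bu}\,d\bu=\Pi f$. Hence
\[
\E\|T(U)-\Pi f\|_{2}^{2}\leq\frac{1}{n}\,\E\|Y_{1}U_{1}\Pi_{\bX_{1}}\|_{2}^{2}\leq C2^{J}n^{-1}\leq C2^{J}n^{-a}\,.
\]
The third term is bounded in (\ref{eq:Pi}). \qed

\section{Proof of Proposition 3.}\label{app:variance}

\subsection*{Upper bound}

The function $w(t)=1/\max\{t,\eta\}$ is bounded and Lipschitz. Put $\tilde{W}_{i}=w(\hh(\bX_{i}))$ and $Z=T(\tilde{W})$. Since $|W_{i}-\tilde{W}_{i}|\leq n\mathbf{1}_{\{\hh(\bX_{i})<\eta\}}$, (\ref{eq:key}) and Proposition 1 give
\[
\E\|\fh-Z\|_{2}^{2}\leq C2^{J}n^{2}e^{-cn^{a}}\leq C2^{J}n^{-1}\,.
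\]
It is therefore enough to bound $\V(Z)$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states the following. If $\zeta$ is a square-integrable function of $n$ independent observations, and $\zeta_{j}$ is any square-integrable function of all but the $j$-th, then $\mathrm{Var}(\zeta)\leq\sum_{j}\E(\zeta-\zeta_{j})^{2}$. Remove the first observation from $Z$ by setting
\[
Z_{1}=\frac{1}{n}\sum_{i=2}^{n}Y_{i}\,w\Big(\hh(\bX_{i})-\frac{K_{\delta}(\bX_{i},\bX_{1})}{n}\Big)\Pi_{\bX_{i}}\,.
\]
Applying the inequality at each point of $Q$, integrating, and using symmetry, we get $\V(Z)\leq n\E\|Z-Z_{1}\|_{2}^{2}$. By (\ref{eq:Pi}) and the two properties of $w$,
\[
\|Z-Z_{1}\|_{2}\leq\frac{C2^{J/2}}{n}\Big(|Y_{1}|+\frac{1}{n}\sum_{i=2}^{n}|Y_{i}K_{\delta}(\bX_{i},\bX_{1})|\Big)\,.
\]
Given $\bX_{1}$, the terms of the last sum are independent. By (\ref{eq:Y}) and (\ref{eq:K}), each has mean at most $C$ and second moment at most $C\delta^{-p}$. The expression in parentheses thus has second moment at most $C(1+(n\delta^{p})^{-1})\leq C$, and $\V(Z)\leq C2^{J}n^{-1}$.

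\subsection*{Lower bound}

The variance is at least the expected variance given the design, so
\[
\V(\fh)\geq\frac{\sigma^{2}}{n}\int_{Q}\E_{\bx}[W_{1}^{2}]\,\|\Pi_{\bx}\|_{2}^{2}\,h(\bx)\,d\bx\,.
\]
For large $n$, Proposition 1 gives $\E_{\bx}W_{1}^{2}\geq(2M)^{-2}$. Moreover $h\geq\epsilon_{h}$, and $\int_{Q}\|\Pi_{\bx}\|_{2}^{2}\,d\bx=\dim S_{J}\geq2^{J}$. \qed

\section{Proof of Proposition 4.}\label{app:main}

For $2^{J}\asymp n^{a/(N+3)}$, the two terms in Proposition 2 satisfy
\[
2^{J}n^{-a}\asymp n^{-a\frac{N+2}{N+3}},\qquad2^{-2J(N+1)}\asymp n^{-a\frac{2N+2}{N+3}}\,.
\]
The first is the larger, and the constants are uniform over $\mathcal{F}_{R}$. This proves (\ref{eq:main}). The squared bias never exceeds the risk. Finally, $1-a=p/(2\beta+p)$, so $2^{J}n^{-1}=2^{J}n^{-a}\,n^{-p/(2\beta+p)}$, and (\ref{eq:mainvar}) follows from Proposition 3. \qed

\end{document}
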